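\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Exponential Dimension Bounds for Fixed-Horizon Reduced Order Model Predictive Control of a One-Dimensional Reaction-Diffusion Equation with Variable Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model Predictive Control (MPC) based on a reduced basis (RB) model is useful only if the reduced feedback stabilizes the original system. We determine how large the basis has to be for the equation $y_t=y_{xx}+(\mu+q(x))y$ on the unit interval with Neumann boundary control, discretized by the backward Euler method with step $\tau\le 1/(2\mu)$. Here $\mu$ is large, and the time-independent parameter $q$ ranges over the unit ball of a Sobolev space of any fixed integer order $\nu\ge1$. We consider unconstrained single-step MPC with a horizon that is constant in time and with a ratio of cost weights below a bound that is doubly exponential in $\sqrt\mu$.

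The least dimension of a parameter-independent Galerkin space for which this controller stabilizes all plants is $\exp(\Theta(\sqrt\mu))$, uniformly in $\tau$, although each plant has only $O(\sqrt\mu)$ unstable modes. The lower bound holds for every reduced space and every horizon. It persists if the space and the horizon are selected, with full knowledge of $q$, from a library of subexponential size. We prove it by constructing an exponentially small change of $q$ that leaves all reduced models exactly unchanged and destabilizes all closed loops. A spectral basis with a sufficiently long horizon gives the upper bound.
\end{abstract}

\section*{Introduction}

Model Predictive Control (MPC) computes a feedback by solving a finite horizon optimal control problem at every sampling instance \cite{GP}. For partial differential equations this problem is usually replaced by a reduced order model (ROM). A controller that stabilizes the ROM need not stabilize the plant \cite{Ba,Li}, so one has to know when a ROM is large enough.

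For a fixed parabolic equation it is classical that sufficiently fine Galerkin approximations yield stabilizing linear-quadratic feedbacks \cite{BK,LT}. MPC based on proper orthogonal decomposition was studied in \cite{AV,ARV}. Dietze and Grepl \cite{DG} treat parametrized equations with one reduced basis (RB) space that is constructed offline. They derive an online test for the stability of the closed loop, and they point out that they cannot determine a dimension $N^*$ which guarantees sufficient accuracy. Azmi, Kartmann and Volkwein \cite{AKV} extend this approach to time-varying equations and nonsmooth costs. For given coefficients, they show that some finite basis, adapted online, passes the test. These works do not show how large a stabilizing basis must be.

Three lines of research give partial information. First, Kolmogorov widths measure the dimension needed for a prescribed accuracy; see \cite{BC,UG,KLM}, and \cite{BO} for the effect of rough coefficients. They do not determine the accuracy needed for stability, since an inaccurate model may produce a stabilizing feedback. Second, the heat equation can be stabilized at rate $\mu$ with overshoot $e^{C\sqrt\mu}$ \cite{Xi,XXZ}. This makes exponentially small model errors harmless, but it does not make larger errors harmful. Third, there are limitations on the disturbance gains that boundary feedback can achieve \cite{KK}, and exponential lower bounds for learning to control finite-dimensional systems \cite{TZMMP,RAH}. These do not concern the dimension of a Galerkin model.

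\subsection*{Main Idea and Contributions}

We consider the first model problem of \cite{DG}, which goes back to \cite{AG}, and let the reaction coefficient vary in space:
\begin{equation}\label{eq:pde}
y_t=y_{xx}+(\mu+q(x))y,\qquad y(0,t)=0,\qquad y_x(1,t)=u(t).
\end{equation}
The parameter $q$ ranges over a Sobolev ball, and there are about $\sqrt\mu/\pi$ unstable modes. We study the time-discrete, unconstrained, single-step RB-MPC scheme of \cite{DG} with a horizon that is constant in time. For large $\mu$, time steps $\tau\le1/(2\mu)$, and cost weights below a doubly exponential bound, we prove
\[
e^{c\sqrt\mu}\le N^*\le e^{C\sqrt\mu}.
\]
Thus the dimension needed for stability alone is exponential in the number of unstable modes. On the scale of $\log N$, no offline procedure improves on a sine basis by more than a constant factor. To our knowledge, this is the first exponential lower bound on the dimension of a stabilizing Galerkin model for a parabolic equation that holds for every choice of the space.

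The starting point is familiar from information-based complexity \cite{TWW}. A model of dimension $N$ depends on $q$ through at most $N^2$ linear functionals. Perturbations in their common kernel change the plant, but not the controller. The difficulty is that these perturbations may have no first-order effect, and that the feedback gain may be concentrated on arbitrarily fine scales. We proceed in three steps.
\begin{enumerate}
\item The second variation of the characteristic function on the kernel controls an adjoint solution away from finitely many points. The mechanism is the effective potential generated by an oscillating potential; see, e.g., \cite{DVW}.
\item Divided differences in the spectral variable remove these points. Their number is halved after a bounded number of differences, so the loss is only polynomial in $N$.
\item An extremal problem selects one perturbation at which the second variation is controlled by the characteristic function itself. Its modulus then cannot decay much in the imaginary direction, and this forces an unstable zero.
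\end{enumerate}

Section~\ref{sec:problem} contains the problem and the main result. The three steps are carried out in Section~\ref{sec:invisible}, and both dimension bounds are proved in Section~\ref{sec:stability}. Section~\ref{sec:appl} gives consequences for affine parametrizations and for continuous-time feedback. Three auxiliary proofs are given in the appendix.

\section{General Problem Statement}\label{sec:problem}

\subsection{Preliminaries}

Let $(v,w)=\int_0^1vw\,dx$, without conjugation also for complex functions, and let $\|\cdot\|$ be the $L^2(0,1)$-norm. We put $Y=\{v\in H^1(0,1):v(0)=0\}$ and equip $H^l(0,1)$ with the Hilbert norm $\|v\|_l^2=2\sum_{i\le l}\|v^{(i)}\|^2$. Then $\|v\|_\infty\le\|v\|_l$ for $l\ge1$. We fix an integer $\nu\ge1$ and define the parameter set
\[
\cD=\{q\in H^\nu(0,1;\mathbb R):\|q\|_\nu\le1\}.
\]
Constants $C$ depend only on $\nu$ and may change from line to line.

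Throughout, $\mu\ge1$ and $0<\tau\le1/(2\mu)$. With $a(w,v;q)=(w',v')-((\mu+q)w,v)$, the plant is the backward Euler discretization of \eqref{eq:pde},
\begin{equation}\label{eq:plant}
(y^k-y^{k-1},v)+\tau a(y^k,v;q)=\tau u^kv(1)\qquad\forall v\in Y,\quad k\ge1.
\end{equation}
It is well posed for $y^0\in L^2$ and real $q$ with $\|q\|_\infty\le1$. We do not discretize the plant in space, so finite element spaces are among the reduced spaces considered below.

A \emph{gain} is a real function $g\in L^2$, and it defines the feedback $u^k=-(g,y^{k-1})$. The closed-loop map $y^{k-1}\mapsto y^k$ is compact on $L^2$. We call the closed loop \emph{stable} if all eigenvalues of this map have modulus less than one, and \emph{unstable} if some eigenvalue has modulus greater than one. In the first case all trajectories decay exponentially. In the second case some trajectory is unbounded.

\subsection{Reduced Basis Model Predictive Control}

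\begin{dfntn}
A \emph{design} consists of a subspace $Y_N\subset Y$ of dimension $N$, a horizon $K\ge1$, and weights $\sigma_1,\sigma_2\ge0$ and $\lambda>0$. Its \emph{weight ratio} is $W=(\sigma_1+\sigma_2/T)/\lambda$, where $T=K\tau$.
\end{dfntn}

The reduced model is \eqref{eq:plant} with $Y$ replaced by $Y_N$. Let $\Pi$ be the $L^2$-projection onto $Y_N$. Given the current state $y$, the RB-MPC controller minimizes
\[
\frac{\sigma_1}{2}\tau\sum_{k=1}^K\|y_N^k\|^2+\frac{\sigma_2}{2}\|y_N^K\|^2+\frac\lambda2\tau\sum_{k=1}^K|u^k|^2
\]
subject to the reduced model with $y_N^0=\Pi y$, and applies the first optimal control to the plant.

Define $A:Y_N\to Y_N$ and $b\in Y_N$ by $(Aw,v)=a(w,v;q)$ and $(b,v)=v(1)$ for all $v\in Y_N$. The reduced dynamics are $y_N^k=(I+\tau A)^{-1}(y_N^{k-1}+\tau bu^k)$. Let $P_K$ be the symmetric operator for which $\frac12(P_Kw,w)$ is the minimal cost under the conditions $y_N^0=w$ and $u^1=0$. The first optimal control minimizes $\lambda\tau u^2+(P_K(\Pi y+\tau bu),\Pi y+\tau bu)$. Hence the RB-MPC feedback has the gain
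\begin{equation}\label{eq:gain}
g_K=\frac{P_Kb}{\lambda+\tau(P_Kb,b)}\in Y_N .
\end{equation}
Its norm can be arbitrarily large for a poor reduced space. The following estimate, proved in the appendix, nevertheless holds for all spaces.

\begin{lmm}\label{lem:gain}
For every design and every real $q$ with $\|q\|_\infty\le1$, we have $\|g_K'\|\le\sqrt{\mu+1}\,\|g_K\|+W/2$.
\end{lmm}

\subsection{Main Result}

\begin{thrm}\label{thm:main}
There are $c,C,\mu_0>0$, depending only on $\nu$, such that the following holds for $\mu\ge\mu_0$ and $0<\tau\le1/(2\mu)$.
\begin{enumerate}
\item[(i)] Consider at most $e^{c\sqrt\mu}$ designs, each with
\[
N\le e^{c\sqrt\mu}\qquad\text{and}\qquad W\le\exp\big(e^{c\sqrt\mu}\big).
\]
For every $\bar q\in\cD$ with $\|\bar q\|_\nu\le1/2$ there is a $q\in\cD$ with $\|q-\bar q\|_\nu\le e^{-c\sqrt\mu}$ such that, for each of these designs, the reduced models for $q$ and $\bar q$ coincide and the RB-MPC closed loop for $q$ is unstable.
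\item[(ii)] Let $Y_N=\operatorname{span}\{\sin((j-\frac12)\pi x):1\le j\le N\}$, $\sigma_1=\lambda=1$ and $\sigma_2=0$. If $N\ge e^{C\sqrt\mu}$ and $T\ge e^{C\sqrt\mu}$, then the RB-MPC closed loop is stable for all real $q$ with $\|q\|_\infty\le1$, and in particular for all $q\in\cD$.
\end{enumerate}
\end{thrm}

Let $N^*$ be the least dimension of a design with $W\le\exp(e^{c\sqrt\mu})$ whose closed loop is stable for all $q\in\cD$. The theorem gives $\log N^*\asymp\sqrt\mu$, uniformly in $\tau$.

\begin{rmrk}
In (i), one parameter defeats all designs at once. The bound therefore also applies if the design is selected from a library with full knowledge of $q$. This includes local bases in the spirit of \cite{EPR} and the choice of a horizon $K\le e^{c\sqrt\mu}$ by an error estimator, as long as the selected design is then kept for all times.
\end{rmrk}

\begin{rmrk}
For a single known $q$, the eigenfunctions of $a(\cdot,\cdot;q)$ with nonpositive eigenvalue span a space of dimension $O(\sqrt\mu)$. For this space the reduced system is controllable and the closed loop is block triangular, so RB-MPC with $\sigma_1>0$ is stable for large $K$. This is classical modal stabilization \cite{Tr}. The exponential growth is thus the price for fixing the bases before $q$ is known.
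\end{rmrk}

Part (i) follows from a statement that does not refer to Galerkin projection. We call a gain $g$ \emph{$\Lambda$-regular} if $\|g\|\le\Lambda$, or if $g\in H^1$ and $\|g'\|\le\Lambda\|g\|$.

\begin{thrm}\label{thm:general}
There are $c_0,\mu_0>0$, depending only on $\nu$, such that the following holds for $\mu\ge\mu_0$, $0<\tau\le1/(2\mu)$ and $n=\lceil e^{c_0\sqrt\mu}\rceil$. Let $X\subset H^\nu(0,1;\mathbb R)$ be a closed subspace of codimension at most $n$, let $\cG$ be a set of at most $n$ gains that are $e^n$-regular, and let $\bar q\in\cD$ satisfy $\|\bar q\|_\nu\le1/2$. Then there is a $p\in X$ with $\|p\|_\nu\le1/n$ such that the closed loop with parameter $\bar q+p$ is unstable for every $g\in\cG$.
\end{thrm}

\section{Perturbations Invisible to the Reduced Model}\label{sec:invisible}

In this section, $X$ is a closed subspace of $H^\nu(0,1;\mathbb R)$ of codimension at most $n$, and $X_\C$ is its complexification.

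\subsection{The Characteristic Function}

Fix a gain $g$. For $z\in\C$ and a bounded complex potential $q$, we write
\[
s=\mu+z^2,\qquad L=\partial_x^2+q-z^2 .
\]
We define $\varphi$ and the adjoint solution $\psi$ by
\begin{equation}\label{eq:phipsi}
\begin{aligned}
L\varphi&=0,&\varphi(0)&=0,&\varphi'(0)&=1,\\
L\psi&=(1-\tau s)g,\qquad&\psi(1)&=1,\qquad&\psi'(1)&=0.
\end{aligned}
\end{equation}
The characteristic function is
\[
F(z;q)=\varphi'(1)+(1-\tau s)(g,\varphi).
\]
It is entire and even in $z$, holomorphic in $q$, and real for real $z$ and $q$. Integration by parts gives
\begin{equation}\label{eq:pert}
F(z;q)=\psi(0),\qquad F(z;q+p)=F(z;q)-(p\,\psi_q,\varphi_{q+p}).
\end{equation}

For $\|q\|_\infty\le1$, the Volterra equation for $\varphi$ with kernel $\sinh(z(x-t))/z$ yields
\begin{equation}\label{eq:upper}
|\varphi(x)|\le C\min\{x,|z|^{-1}\}e^{x|\re z|},\qquad|\varphi'(x)|\le Ce^{x|\re z|},
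\end{equation}
and $|\varphi(x)-\sinh(zx)/z|\le Cx|z|^{-2}e^{x|\re z|}$. Since $|\sinh(zx)|\ge\sinh(x\re z)$, there is an absolute constant $C_0\ge2$ with
\begin{equation}\label{eq:lower}
|\varphi(x)|\ge\frac{x\,e^{x\re z}}{4|z|}\qquad\text{if }\re z\ge1,\ |z|\ge C_0 .
\end{equation}

Let $q$ be real with $\|q\|_\infty\le1$. Inserting $y^k=(1-\tau s)^{-k}\varphi$ into \eqref{eq:plant} shows that $(1-\tau s)^{-1}$ is a closed-loop eigenvalue exactly if $F(z;q)=0$. At $s=1/\tau$ we have $F=\varphi'(1)>0$. The closed loop is therefore unstable if and only if $F(\cdot;q)$ has a zero in the bounded set
\[
\cU=\{z\in\C:|1-\tau(\mu+z^2)|<1\}.
\]

\subsection{The Second Variation}

We denote the second derivative of $F$ with respect to $q$ by $D^2F$ and put
\[
\beta(z;q)=\sup\big\{|D^2F(z;q)[p_1,p_2]|:p_i\in X_\C,\ \|p_i\|_\nu\le1\big\}.
\]

\begin{lmm}\label{lem:local}
Let $q\in\cD$, $\rho\ge2$, $\re z\ge1$ and $C_0\le|z|\le2\rho$. There is a set $S_z\subset[0,1]$ of at most $2n$ points such that
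\begin{equation}\label{eq:local}
|(\psi,f)|\le\beta(z;q)\,d^{-C}e^{-x\re z}\|f\|_{\nu+1}
\end{equation}
whenever $0<d\le1/\rho$, $(x-d,x+d)\subset(0,1)\setminus S_z$, and $f\in H^{\nu+1}$ is supported in $[x-d/4,x+d/4]$.
\end{lmm}

\begin{proof}
By \eqref{eq:lower}, the function $\varphi\in H^{\nu+2}$ has no zero in $(0,1]$. For complex $\chi\in H^{\nu+2}$ with compact support in $(0,1)$, let
\[
p_\chi=-\chi''-2(\varphi'/\varphi)\chi'\in H^\nu .
\]
Then $L(\chi\varphi)=-p_\chi\varphi$, so the derivative of $\varphi$ in the direction $p_\chi$ is $\chi\varphi$. From \eqref{eq:pert} we obtain
\begin{equation}\label{eq:Q}
Q(\chi_1,\chi_2):=D^2F[p_{\chi_1},p_{\chi_2}]
=-(\psi\varphi,\chi_2p_{\chi_1}+\chi_1p_{\chi_2})
=-(\psi\varphi,p_{\chi_1\chi_2}+2\chi_1'\chi_2').
\end{equation}
In particular, $Q$ vanishes on pairs with disjoint supports.

Call a compact interval $I\subset(0,1)$ \emph{bad} if there are $\chi_1,\chi_2$ supported in $I$ with $\|p_{\chi_i}\|_\nu\le1$ and $|Q(\chi_1,\chi_2)|>\beta$. Suppose that $2n+1$ bad intervals are pairwise disjoint. Choose corresponding pairs $\chi_1^j,\chi_2^j$ with $Q(\chi_1^j,\chi_2^j)$ real and greater than $\beta$. The $2n$ complex linear conditions
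\[
p_1=\sum_jc_j\,p_{\chi_1^j}\in X_\C,\qquad p_2=\sum_j\bar c_j\,p_{\chi_2^j}\in X_\C
\]
have a unit solution $c\in\C^{2n+1}$. Then $\|p_i\|_\nu\le1$ and $D^2F[p_1,p_2]=\sum_j|c_j|^2Q(\chi_1^j,\chi_2^j)>\beta$, a contradiction.

Hence every finite family of bad intervals is pierced by $2n$ points: repeatedly choose the smallest right endpoint of an interval that is not yet pierced. By compactness of $[0,1]^{2n}$, one set $S_z$ of at most $2n$ points meets all bad intervals.

Now let $x,d,f$ be as in the statement. The interval $I=[x-7d/8,x+7d/8]$ is not bad. Choose a smooth $\eta$ supported in $I$ with $\eta(t)=1$ for $|t-x|\le d/2$. Choose a smooth $\chi_1$ supported in $|t-x|\le3d/8$ with $\chi_1'(t)=1$ for $|t-x|\le d/4$. Both are rescalings of fixed functions. Put $\chi_2(t)=\eta(t)\int_0^tf/\varphi$. Then $\chi_1'\chi_2'=f/\varphi$, and \eqref{eq:Q} gives
\[
2(\psi,f)=Q(\eta,\chi_1\chi_2)-Q(\chi_1,\chi_2).
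\]
By \eqref{eq:upper}, \eqref{eq:lower} and $L\varphi=0$, the $H^{\nu+2}(I)$-norms of $e^{-x\re z}\varphi$ and $e^{x\re z}/\varphi$ are at most $d^{-C}$. Since $|Q(\chi,\tilde\chi)|\le\beta\|p_\chi\|_\nu\|p_{\tilde\chi}\|_\nu$ for functions supported in $I$, the estimate follows.
\end{proof}

\subsection{A Transfer Estimate}

The bound \eqref{eq:local} degenerates at the points of $S_z$, and these points may form clusters of arbitrarily small diameter. The next lemma removes them at a cost that does not depend on their positions. We prove it in the appendix.

\begin{lmm}\label{lem:remove}
Let $\rho\ge2$, $0\le r\le2\rho$, $0\le R\le4\rho^2$, and let $\gamma\ge1$ be a constant depending only on $\nu$. Let $S\subset[0,1]$ be a finite set that contains the grid $\{i/\lceil\rho\rceil:0\le i\le\lceil\rho\rceil\}$, and put $d(x)=\dist(x,S)$. Suppose that $v_1,\dots,v_m\in H^2(0,1)$ satisfy
\[
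v_j''=V_jv_j+Rv_{j-1},\qquad\|V_j\|_\nu\le7\rho^2\qquad(2\le j\le m),
\]
and
\begin{equation}\label{eq:weak}
|(v_j,f)|\le d(x)^{-\gamma}e^{-rx}\|f\|_{\nu+1}\qquad(1\le j\le m)
\end{equation}
for all $x\notin S$ and all $f\in H^{\nu+1}$ supported in $|t-x|\le d(x)/4$. If $m\ge C\log|S|$, then $|v_m(x)|\le|S|^Ce^{-rx}$ on $[0,1]$.
\end{lmm}

\begin{prpstn}\label{prop:transfer}
There is a constant $C_1$ with the following property. Let $q\in\cD$, $\rho\ge2$, $\re z_0\ge1$, and let $m$ be an integer with
\[
C_1\log(n\rho)\le m\le|z_0|,\qquad|z_0|+m\le2\rho .
\]
Put $z_j=z_0+j$ and $B=\max_{0\le j\le m}\max\{|F(z_j;q)|,\beta(z_j;q)\}$. Then
\begin{equation}\label{eq:transfer}
|F(z;q)|\le(C\rho/m)^{2m}B\,e^{(|\re z|-\re z_0)_+}\qquad\text{for }|z|\le2\rho .
\end{equation}
If moreover $1/\tau-\mu\le4\rho^2$, then
\begin{equation}\label{eq:boundary}
e^{\re z_0}\le(C\rho/m)^{2m}B .
\end{equation}
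\end{prpstn}

\begin{proof}
We regard $\psi$ as an entire function of $s$. Let $s_j=\mu+z_j^2$, and let $\psi_j=\psi[s_0,\dots,s_j]$ be the divided differences. The right-hand side in \eqref{eq:phipsi} is affine in $s$, so the Leibniz rule gives
\[
\psi_j''=(z_j^2-q)\psi_j+\psi_{j-1}\qquad(j\ge2).
\]
We have $|s_i-s_l|\ge2m|i-l|$. The coefficients of the $j$-th divided difference therefore have absolute sum at most $m^{-j}/j!\le e^mm^{-2j}$. In particular,
\begin{equation}\label{eq:psij0}
|\psi_j(0)|\le e^mm^{-2j}B .
\end{equation}

Let $S$ be the union of the grid and the sets $S_{z_j}$, so that $|S|\le Cn\rho$. By Lemma~\ref{lem:local}, the functions $v_j=m^{2j}\psi_j/(e^mB)$ satisfy \eqref{eq:weak} with $r=\re z_0$. Here $B>0$, because $\psi\not\equiv0$. Lemma~\ref{lem:remove} with $R=m^2$, together with $(n\rho)^C\le C^m$, yields
\begin{equation}\label{eq:psim}
|\psi_m(x)|\le C^mm^{-2m}B\,e^{-x\re z_0}.
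\end{equation}

For $|z|\le2\rho$, Newton's formula reads
\begin{equation}\label{eq:newton}
\psi(\cdot;s)=\sum_{j=0}^m\omega_j\psi_j+\omega_{m+1}\psi_*,\qquad\omega_j=\prod_{i<j}(s-s_i),\quad|\omega_j|\le(8\rho^2)^j .
\end{equation}
The remainder $\psi_*=\psi[s_0,\dots,s_m,s]$ solves $L\psi_*=\psi_m$ with $\psi_*(1)=\psi_*'(1)=0$. Hence
\begin{equation}\label{eq:rem}
|\psi_*(x)|\le C\int_x^1e^{(t-x)|\re z|}|\psi_m(t)|\,dt .
\end{equation}
Evaluating \eqref{eq:newton} at $x=0$ and using \eqref{eq:psij0}, \eqref{eq:psim} and \eqref{eq:rem}, we obtain \eqref{eq:transfer}.

For \eqref{eq:boundary}, take $s=1/\tau$. Then $\psi''=(1/\tau-\mu-q)\psi$ has a nonnegative coefficient, so $\psi\ge1$. The last grid cell contains a point $x$ with $d(x)\ge1/(4\rho|S|)$. Test \eqref{eq:newton} with a rescaled bump $f\ge0$ of integral one, supported in $|t-x|\le d(x)/4$. The left-hand side is at least one. By \eqref{eq:local}, \eqref{eq:weak}, \eqref{eq:psim} and \eqref{eq:rem}, the right-hand side has modulus at most $(C\rho/m)^{2m}Be^{-\re z_0}$.
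\end{proof}

\subsection{Choice of the Perturbation}

Let $\cZ$ be the finite set of all $z\in(\mathbb Z+\ii\mathbb Z)\cap\cU$ with $\re z\ge1$ and $\im z\ge C_0$. We indicate the dependence on the gain by a subscript.

\begin{lmm}\label{lem:choice}
Let $\mu$ be sufficiently large and $n\ge\mu$. Let $\cG$ be a set of at most $n$ gains that are $e^n$-regular, and let $\bar q\in\cD$ satisfy $\|\bar q\|_\nu\le1/2$. There is a $q_0\in\bar q+X$ with $\|q_0-\bar q\|_\nu\le1/n$ such that
\[
\beta_g(z;q_0)\le(n|z|)^C|F_g(z;q_0)|\qquad\text{for all }g\in\cG,\ z\in\cZ .
\]
\end{lmm}

\begin{proof}
\emph{Step 1: a crude lower bound.} We claim that
\begin{equation}\label{eq:crude}
\beta_g(z;\bar q)\ge(1+\|g\|)e^{-Cn}|z|^{-C}\qquad(g\in\cG,\ z\in\cZ).
\end{equation}
If $\|g\|\le e^n$, then \eqref{eq:phipsi} gives $|\psi-1|\le1/2$ on $(1-e^{-2n}|z|^{-2},1)$. Otherwise $\|g'\|\le e^n\|g\|$. In that case $g$ has a fixed sign and modulus at least $\|g\|/2$ on an interval of length $e^{-2n}/4$.

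Apply Lemma~\ref{lem:local} with $\rho=|z|$. In both cases the interval just found contains an interval $(x-d,x+d)$ that avoids $S_z$, with $d=e^{-3n}|z|^{-2}$. Let $\chi\ge0$ be a rescaled bump of integral one, supported in $|t-x|\le d^2$. In the first case, \eqref{eq:crude} follows from \eqref{eq:local} with $f=\chi$.

In the second case, take $f=L(\chi\varphi)/\varphi(x)=(\chi''\varphi+2\chi'\varphi')/\varphi(x)$. Then $\|f\|_{\nu+1}\le d^{-C}$. By \eqref{eq:upper} and \eqref{eq:lower}, we have $|\varphi/\varphi(x)-1|\le1/2$ on the support of $\chi$. Hence
\[
|(\psi,f)|=|1-\tau s|\,|(g,\chi\varphi/\varphi(x))|\ge|1-\tau s|\,\|g\|/4 .
\]
If $\tau|s|\le1/2$, then $|1-\tau s|\ge1/2$. Otherwise $|1-\tau s|\ge\tau\im s\ge2\tau\ge1/|s|$. This proves \eqref{eq:crude}.

\emph{Step 2: a functional on $X$.} For $\alpha=(g,z)\in\cG\times\cZ$ and $p$ in the unit ball of $X_\C$, put
\[
H_\alpha(p)=\log\big(C(1+\|g\|)e^{|z|}\big)-\log|F_g(z;\bar q+p/n)| .
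\]
By \eqref{eq:upper} we can choose $C$ so that $H_\alpha\ge0$. The function $H_\alpha$ is superharmonic, or identically $+\infty$, on complex lines. Choose weights $w_\alpha=(Cn|z|^4)^{-1}$ with $\sum_\alpha w_\alpha\le1/8$, and set $E=\sum_\alpha w_\alpha H_\alpha$. We claim that
\begin{equation}\label{eq:start}
E(p^*)\le M:=Cn\qquad\text{for some real }p^*\in X\text{ with }\|p^*\|_\nu\le1/4 .
\end{equation}

By polarization, there are unit vectors $p_\alpha\in X_\C$ with $|D^2F_g(z;\bar q)[p_\alpha,p_\alpha]|\ge\beta_g(z;\bar q)/C$. Cauchy's estimate and \eqref{eq:crude} show that $H_\alpha(tp_\alpha)\le C(n+|z|)$ for some $t$ with $|t|=w_\alpha/2$. By the Poisson inequality, the mean of $H_\alpha(tp_\alpha)$ over $|t|=w_\alpha$ is at most three times this bound.

Now average $H_\alpha(\sum_{\alpha'}w_{\alpha'}e^{\ii\vartheta_{\alpha'}}p_{\alpha'})$ over all angles. By superharmonicity in each variable with $\alpha'\ne\alpha$, the average is at most $C(n+|z|)$. Summing over $\alpha$, we find a $\hat p\in X_\C$ with $\|\hat p\|_\nu\le1/8$ and $E(\hat p)\le Cn$.

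The function $t\mapsto E(\re\hat p+t\im\hat p)$ is nonnegative and superharmonic for $|t|<2$. Its value at $t=\ii$ is at least its minimum on $[-1,1]$ times the harmonic measure of this segment, which is an absolute constant. This proves \eqref{eq:start}.

\emph{Step 3: the minimizer.} Let $p_0$ minimize $E(p)+16M\|p\|_\nu^2$ on the closed unit ball of $X$. It exists because $H^\nu$ embeds compactly into $C[0,1]$, so that $E$ is weakly lower semicontinuous. By \eqref{eq:start}, we have $E(p_0)\le2M$ and $\|p_0\|_\nu^2\le1/8$. Put $q_0=\bar q+p_0/n$.

For a real unit vector $p\in X$, the function
\[
U(t)=E(p_0)-E(p_0+tp)-16M\re\big(2t\langle p_0,p\rangle_\nu+t^2\big),\qquad|t|<1/2,
\]
is subharmonic. It satisfies $U(0)=0$, $U\le CM$, and $U\le0$ for real $t$. Comparison with harmonic measure in the two half discs gives $U(t)\le CM|\im t|$ for $|t|\le1/4$.

Fix $\alpha=(g,z)$ and let $\Phi(t)=F_g(z;q_0+tp/n)$. If $\Phi(t_0)=0$ with $|t_0|\le1/8$, then Jensen's formula shows that the mean of $U$ over $|t|=2|t_0|$ is at least $w_\alpha\log2$. Therefore $\Phi$ has no zero in the disc $|t|<w_\alpha/(CM)$.

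On this disc, $\log|\Phi/\Phi(0)|\le H_\alpha(p_0)\le2M/w_\alpha$. The Borel--Carath\'eodory inequality for $\log\Phi$ now gives $|\Phi''(0)|\le C(M/w_\alpha)^4|\Phi(0)|$. The assertion follows by polarization in $p$.
\end{proof}

\section{Stability of the RB-MPC Controller}\label{sec:stability}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We will fix a small $\theta\le1/28$, then put $c_0=\theta^5/(2C_1)$, and finally take $\mu_0$ large. The constants $C$ below do not depend on $\theta$.

Let $q_0$ be given by Lemma~\ref{lem:choice}. Suppose that, for some $g\in\cG$, the function $F_g(\cdot;q_0)$ has no zero in $\cU$. Then $h=\log|F_g(\cdot;q_0)|$ is harmonic in $\cU$, and $h(z)=h(-z)=h(\bar z)$. Put
\[
r_c=\sqrt{1/\tau-\mu},\qquad r_1=\sqrt{3/(2\tau)-\mu}.
\]
For $r\in[0,r_1]$, define
\[
\rho=\sqrt{\mu+r^2},\quad\kappa=\frac{\rho}{\sqrt\mu},\quad m=\big\lceil\theta^5\kappa^{1/4}\sqrt\mu\big\rceil,\quad\ell=\theta^4\kappa^{1/2}\sqrt\mu,\quad\delta=\theta\kappa^{7/8}\sqrt\mu .
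\]
The disc $|z-r|\le\rho/7$ lies in $\cU$. Indeed, $|z^2-r^2|<\rho^2/3$ on this disc, and $s=\rho^2$ has distance at least $\rho^2/3$ from the circle $|1-\tau s|=1$.

Choose $z_0\in\mathbb Z+\ii\mathbb Z$ with $\re z_0\in[r+1,r+2)$ and $\im z_0\in[\delta,\delta+1)$. For large $\mu$, the assumptions of Proposition~\ref{prop:transfer} hold. The nodes satisfy $|z_j-r|\le2\theta\rho\le\rho/14$, so they belong to $\cZ$. Moreover,
\[
2m\log(C\rho/m)+C\log(n\rho)\le C\ell .
\]
Let $h^*=\max_jh(z_j)$. Lemma~\ref{lem:choice} and \eqref{eq:transfer} give
\begin{equation}\label{eq:key}
h(z)\le h^*+(|\re z|-r)_++C\ell\qquad\text{for }|z-r|\le\rho/7 .
\end{equation}

Thus $h^*+C\rho-h$ is positive and harmonic on this disc, and it equals $C\rho$ at one of the nodes. By Harnack's inequality and interior estimates, the derivatives of $h$ of order $i=1,\dots,4$ are bounded by $C\rho^{1-i}$ for $|z-r|\le\rho/14$. In particular, $h^*\le h(r+\ii\delta)+Cm$, and \eqref{eq:key} yields
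\[
h(r)\le h(r+\ii\delta)+C\ell .
\]
Let primes denote derivatives along the real axis. Symmetry and harmonicity give
\[
\big|h(r+\ii\delta)-h(r)+\tfrac12\delta^2h''(r)\big|\le C\delta^4\rho^{-3}.
\]
Consequently,
\[
h''(r)\le C\Big(\frac{\ell}{\delta^2}+\frac{\delta^2}{\rho^3}\Big)\le\frac{C\theta^2}{\sqrt\mu}\Big(1+\frac{r^2}{\mu}\Big)^{-5/8}.
\]
Since $h'(0)=0$, integration shows that
\begin{equation}\label{eq:slope}
h'(r)\le C\theta^2\qquad(0\le r\le r_1).
\end{equation}

We now show that the slope must be close to one on average between $r_c$ and $r_1$. Let $\rho_1=\sqrt{3/(2\tau)}$. Then $\rho_1/6\le r_1-r_c\le\rho_1$. At $z=r_c$ the gain drops out of $F_g$, so $h(r_c)\le r_c+C$ by \eqref{eq:upper}. For $r=r_1$, the estimate \eqref{eq:boundary} applies and gives $h^*\ge r_1-C\ell$. The gradient bound then yields $h(r_1)\ge r_1-C\theta\rho_1$. Together with \eqref{eq:slope}, we obtain
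\[
\rho_1/6\le r_1-r_c\le C\theta\rho_1+C .
\]
Since $\rho_1\ge\sqrt\mu$, this is false for small $\theta$ and large $\mu$. Hence $F_g(\cdot;q_0)$ has a zero in $\cU$ for every $g\in\cG$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Put $c=c_0/3$. Let $X$ consist of all $p\in H^\nu(0,1;\mathbb R)$ such that $(pv,w)=0$ whenever $v$ and $w$ lie in the reduced space of the same design. Its codimension is at most $e^{3c\sqrt\mu}\le n$. Let $\cG$ consist of the gains \eqref{eq:gain} of the designs at $\bar q$. By Lemma~\ref{lem:gain}, each of them satisfies $\|g\|\le1$ or $\|g'\|\le(\sqrt{\mu+1}+W)\|g\|$. They are therefore $e^n$-regular for large $\mu$.

Take $p$ from Theorem~\ref{thm:general} and put $q=\bar q+p$. The reduced models for $q$ and $\bar q$ coincide, and so do the gains. All closed loops for $q$ are thus unstable.
\end{proof}

\subsection{Upper Bound}

In this subsection the design is that of Theorem~\ref{thm:main}(ii), $q$ is real with $\|q\|_\infty\le1$, and $\Gamma$ denotes a quantity of the form $e^{C\sqrt\mu}$. We write $P_\infty$ and $g_\infty$ for the infinite horizon versions of $P_K$ and $g_K$. The following bounds are uniform in $N$ and $\tau$. They rest on the moment method \cite{FR} and are proved in the appendix.

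\begin{lmm}\label{lem:cost}
We have $\|g_K\|\le\Gamma$ and $\|g_K-g_\infty\|\le\Gamma/T$. If $|1-\tau s|\le1$ and $v$ lies in the complexification of $Y_N$, then
\begin{equation}\label{eq:resolvent}
\|v\|\le\Gamma\,\|w\|_*,\qquad\text{where }w=(s+A)v+(1-\tau s)(g_\infty,v)\,b .
\end{equation}
Here $\|\cdot\|_*$ is a norm with $\|w\|_*\le\|w\|$ and $\|b\|_*\le C$.
\end{lmm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Suppose that the closed loop has an eigenvalue $(1-\tau s)^{-1}$ with $|1-\tau s|\le1$. Then $\re s\ge0$. Split the eigenfunction as $y=y_N+y_\perp$ with $y_N=\Pi y$. It satisfies
\[
s(y,v)+a(y,v;q)=u\,v(1)\quad\forall v\in Y,\qquad u=-(1-\tau s)(g_K,y_N).
\]
For the sine basis, $y_\perp'$ is orthogonal to $v'$ for all $v\in Y_N$. Testing with $v\in Y_N$ therefore gives $(s+A)y_N=ub+\Pi(qy_\perp)$. By Lemma~\ref{lem:cost},
\[
\|y_N\|\le\Gamma\|y_\perp\|+\Gamma T^{-1}\|y_N\| .
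\]
Testing with $\bar y_\perp$ and taking real parts gives
\[
\|y_\perp'\|^2\le(\mu+1)\|y_\perp\|^2+\|y_N\|\|y_\perp\|+|u|\,\|y_\perp'\| .
\]
Since $\|y_\perp'\|\ge\pi N\|y_\perp\|$ and $N^2\ge\mu+1$, we obtain $\|y_\perp\|\le\Gamma N^{-1}\|y_N\|$. If $N,T\ge e^{C\sqrt\mu}$ with $C$ large enough, the two estimates imply $y=0$.
\end{proof}

\section{Application to Affine Parametrizations and Continuous-Time Feedback}\label{sec:appl}

\subsection{Finitely Many Parameters}

The RB method in \cite{DG} assumes an affine dependence on finitely many parameters. The lower bound already holds in this setting, provided that there are enough parameters.

\begin{crllr}
For $\mu\ge\mu_0$ and $0<\tau\le1/(2\mu)$ there is a finite $P=P(\nu,\mu,\tau)$ with the following property. For every collection of designs as in Theorem~\ref{thm:main}(i), some polynomial $q\in\cD$ of degree less than $P$ makes all closed loops unstable.
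\end{crllr}

\begin{proof}
Otherwise there is a counterexample for each $P$. Let $X_P$ be the space of polynomials of degree less than $P$ whose reduced models, in this counterexample, all equal those of $q=0$. Within the polynomials of degree less than $P$, it is the $H^\nu$-orthogonal complement of at most $n$ orthonormal vectors $f_i^P$.

Pass to a subsequence along which the numbers of vectors and designs are constant and $f_i^P\rightharpoonup f_i$. By Lemma~\ref{lem:gain}, we may also assume that each sequence of gains $g^P$ at $q=0$ is of one of two types. Either $g^P$ converges in $L^2$ to an $e^n$-regular gain, or $\|g^P\|\to\infty$ and $g^P/\|g^P\|\to\tilde g\ne0$ in $L^2$.

Apply Theorem~\ref{thm:general} to $\bar q=0$, $X=\{f_i\}^\perp$, and the limits of the first type. The orthogonal projections $p_P$ of the resulting $p$ onto $X_P$ converge to $p$, because polynomials are dense in $H^\nu$ and $\langle p,f_i^P\rangle_\nu\to0$. For the first type, $F_{g^P}(\cdot;p_P)$ tends to a nonzero entire function with a zero in $\cU$. For the second type, $F_{g^P}(\cdot;p_P)/\|g^P\|$ tends to $(1-\tau s)(\tilde g,\varphi)$. This function vanishes at $s=1/\tau$. It is not identically zero, since the eigenfunctions of $a(\cdot,\cdot;p)$ are complete. By Hurwitz's theorem, all closed loops for $p_P$ are unstable if $P$ is large, a contradiction.
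\end{proof}

\subsection{Continuous-Time Feedback}

\begin{crllr}
Let $\mu$, $n$, $X$, $\cG$ and $\bar q$ be as in Theorem~\ref{thm:general}. There is a $p\in X$ with $\|p\|_\nu\le1/n$ such that, for every $g\in\cG$, the system \eqref{eq:pde} with $q=\bar q+p$ and $u=-(g,y)$ has an eigenvalue with nonnegative real part.
\end{crllr}

\begin{proof}
Apply Theorem~\ref{thm:general} along a sequence $\tau\to0$. For $\re s\ge0$ and large $|s|$, we have $|\varphi'(1)|\ge e^{|\re z|}/4$ and $|(g,\varphi)|\le C\|g\|e^{|\re z|}/|z|$. The unstable zeros therefore remain bounded. Along a subsequence they converge, and the perturbations converge weakly in $X$ and uniformly on $[0,1]$. In the limit, $\varphi'(1)+(g,\varphi)=0$ with $\re s\ge0$.
\end{proof}

Hence no rule that maps $n$ bounded linear functionals of $q$ to an $e^n$-regular gain can stabilize all plants in $\cD$. Point values are such functionals. This applies, for instance, to gains learned from samples of the coefficient in the manner of \cite{KBS}, when they are used for the system \eqref{eq:pde}.

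\section{Conclusion}

For the system \eqref{eq:plant} with a coefficient in a Sobolev ball, and with a weight ratio below a doubly exponential bound, the least dimension of a stabilizing fixed-horizon RB-MPC model is $\exp(\Theta(\sqrt\mu))$. A longer horizon does not remove this growth, and neither does a library of local bases of subexponential size.

The result is asymptotic in $\mu$, and we have not optimized the constants. It gives no lower bound for a family with a fixed small number of parameters, such as the examples in \cite{DG}. We have not treated horizons that switch along the trajectory, multi-step feedback, controllers with memory, or higher space dimensions.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:gain}}

Let $R=(I+\tau A)^{-1}$, and let $(y^k)$ be the optimal trajectory that defines $(P_Kb,b)$. Differentiating the minimal cost with respect to the initial state gives
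\[
P_Kb=\sigma_1\tau\sum_{k=1}^KR^ky^k+\sigma_2R^Ky^K,
\qquad\text{and}\qquad
\sigma_1\tau\sum_{k=1}^K\|y^k\|^2+\sigma_2\|y^K\|^2\le(P_Kb,b).
\]
For $t>0$ we have $\tau\sum_{k\ge1}t(1+\tau t)^{-2k}\le1/2$ and $t(1+\tau t)^{-2K}\le1/(2T)$. Let $A_+$ be the positive part of the symmetric operator $A$. The Cauchy--Schwarz inequality yields
\[
\|A_+^{1/2}P_Kb\|^2\le\tfrac12(\sigma_1+\sigma_2/T)(P_Kb,b).
\]
We divide by $(\lambda+\tau(P_Kb,b))^2$ and obtain $a(g_K,g_K;q)\le\frac W2g_K(1)\le\frac W2\|g_K'\|$. Thus $\|g_K'\|^2\le(\mu+1)\|g_K\|^2+\frac W2\|g_K'\|$, which implies the claim.\qed

\subsection{Proof of Lemma~\ref{lem:remove}}

The weight $e^{-rx}$ varies by a bounded factor on every interval of length $1/\rho$.

\emph{Step 1: pointwise bounds.} Fix $x\notin S$ and let $d=d(x)$. Choose concentric intervals $I_0\subset\dots\subset I_{\nu+1}=[x-d/4,x+d/4]$ whose radii increase in equal steps from $d/8$. Let $0\le l\le\nu$, and let $f\in H^l$ be supported in $I_l$. Let $\xi$ solve $\xi''-V_j\xi=f$ and vanish to the left of $I_l$. Let $\eta$ be a cutoff supported in $I_{l+1}$ and equal to one near $I_l$. Then
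\[
(v_j,f)=R(v_{j-1},\eta\xi)-(v_j,2\eta'\xi'+\eta''\xi).
\]
On the support of $\eta'$, the function $\xi$ solves the homogeneous equation. Hence
\[
\|\eta\xi\|_{l+1}+\|2\eta'\xi'+\eta''\xi\|_{\nu+1}\le d^{-C}\|f\|_l .
\]
Downward induction on $l$, starting from \eqref{eq:weak}, gives $\|v_j\|_{L^2(I_0)}\le d^{-C}e^{-rx}$ for $j\ge\nu+2$. The differential equation then gives an integer $\gamma_1\le C$ such that
\begin{equation}\label{eq:pointwise}
|v_j(x)|\le M\dist(x,S')^{-\gamma_1}e^{-rx}\qquad(j\ge j')
\end{equation}
holds with $S'=S$, $j'=\nu+3$ and $M=1$.

\emph{Step 2: integration across one gap.} Suppose that \eqref{eq:pointwise} holds for some $M$, $j'$, and some $S'\subset S$ that contains the grid. Let $x_0\pm\delta$ be consecutive points of $S'$, so that $\delta\le1/\rho$. Put $M'=M\delta^{-\gamma_1}e^{-rx_0}$. On $|x-x_0|\le\delta/2$ we have $|v_j|+\delta^2|v_j''|\le CM'$ for $j>j'$. It follows that $\delta|v_j'(x_0)|\le CM'$.

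Variation of constants, starting at $x_0$, gives for $0<t\le\delta$ and $j>j'$
\[
|v_j(x_0\pm(\delta-t))|\le CM'+C\delta^{-2}\int_t^\delta t'\,|v_{j-1}(x_0\pm(\delta-t'))|\,dt' .
\]
For $i\ge1$ we have $\delta^{-2}\int_t^\delta t'(\delta/t')^i\,dt'\le(\delta/t)^{i-1}$. Each increase of $j$ therefore lowers the exponent of the singularity by one. We conclude that
\begin{equation}\label{eq:gap}
|v_j(x)|\le CM\delta^{-\gamma_1}e^{-rx}\qquad\text{for }|x-x_0|\le\delta,\quad j\ge j'+\gamma_1 .
\end{equation}

\emph{Step 3: halving.} List the points of $S'$ outside the grid in increasing order, and delete the first, the third, and so on. The remaining set $S''$ contains an endpoint of every gap of $S'$. Hence $\dist(x,S'')\le2\delta$ in the gap considered above. By \eqref{eq:gap}, the estimate \eqref{eq:pointwise} holds with $(S'',j'+\gamma_1,CM)$ in place of $(S',j',M)$.

After at most $1+\log_2|S|$ rounds, only the grid remains. At that stage $M\le|S|^C$ and $j'\le C\log|S|$. A last application of \eqref{eq:gap}, now with $\delta^{-1}\le2|S|$, proves the lemma.\qed

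\subsection{Proof of Lemma~\ref{lem:cost}}

\emph{Step 1: spectral data.} Let $a_1\le\dots\le a_N$ be the eigenvalues of $A$, with orthonormal eigenvectors $e_i$. Put $\omega_i=(i-\frac12)\pi$ and $\zeta_i=\sqrt2\sin(\omega_ix)$. The min-max principle gives $|a_i+\mu-\omega_i^2|\le1$. Hence $a_i\ge-\mu$ and $|a_l-a_i|\ge l\,|l-i|$.

For $l\ne i$ we have $(\omega_l^2-\mu-a_i)(e_i,\zeta_l)=(qe_i,\zeta_l)$ and $|\omega_l^2-\mu-a_i|\ge18|l-i|$. Thus $\sum_{l\ne i}|(e_i,\zeta_l)|\le0.11$, and $b_i=e_i(1)$ satisfies $1\le|b_i|\le2$. With $w_i=(w,e_i)$, we define $\|w\|_*^2=\sum_i|w_i|^2/i^2$. This norm has the two stated properties.

\emph{Step 2: a stabilizing control.} For a sequence $(v^k)_{k\ge1}$, put $\hat v(s)=\tau\sum_k(1-\tau s)^{k-1}v^k$. The reduced dynamics with initial state $w$ become $(s+A)\hat y=w+b\hat u$. Parseval's identity reads
\[
\tau\sum_k|v^k|^2=\frac1{2\pi}\int_{|1-\tau s|=1}|\hat v|^2\,|ds| .
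\]
In particular, the right-hand side is at most $1/(2t)$ for $\hat v=1/(s+t)$ with $t>0$.

Let $J\le C\sqrt\mu$ be the number of eigenvalues below one. Define
\[
\hat u(s)=-\sum_{i\le J}\frac{w_i}{b_i}\,\frac{1-\tau s}{1+\tau a_i}\prod_{l\le J}\frac{4-a_l-a_i}{4-a_l+s}\prod_{l\le J,\,l\ne i}\frac{s+a_l}{a_l-a_i}.
\]
Then $u^1=0$, and $w_i+b_i\hat u(-a_i)=0$ for $i\le J$. For $\re s\ge-2$ and $l\le J$ we have $|s+a_l|\le|4-a_l+s|$ and $|s+3|\le|4-a_l+s|$. Moreover, $1+\tau a_i\ge1/2$ and
\[
\frac{\prod_{l\le J}(4-a_l-a_i)}{\prod_{l\le J,\,l\ne i}|a_l-a_i|}\le\frac{J^2(4\mu+8)^J}{(J!)^2}\le\Gamma .
\]
It follows that $|\hat u(s)|\le\Gamma\|w\|_*/|s+3|$ within distance two of the disc $|1-\tau s|\le1$.

Consider $\hat y_i=(w_i+b_i\hat u)/(s+a_i)$. For $i\le J$ the singularity at $-a_i$ is removable. The maximum principle on $|s+a_i|\le1$ then gives $|\hat y_i|\le\Gamma\|w\|_*/|s+3|$ on the disc. For $i>J$ we have $|s+a_i|\ge a_i\ge i^2/\Gamma$ there. By Parseval's identity,
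\begin{equation}\label{eq:cost}
(P_Kw,w)\le(P_\infty w,w)\le\Gamma\|w\|_*^2 .
\end{equation}

\emph{Step 3: the gains.} Along the trajectory that defines $(P_Kw,w)$, there is a $k\le K$ with $\|y^k\|^2\le(P_Kw,w)/T$. Continuing from $y^k$ with the control of Step 2, we obtain
\[
0\le((P_\infty-P_K)w,w)\le\Gamma T^{-1}\|w\|_*^2 .
\]
The bounds for $g_K$ and $g_K-g_\infty$ follow from this estimate, \eqref{eq:cost}, \eqref{eq:gain}, and the Cauchy--Schwarz inequality for nonnegative forms.

\emph{Step 4: the resolvent.} The trajectory that defines $(P_\infty w,w)$ has $u^1=0$ and $u^k=-(g_\infty,y^{k-1})$ for $k\ge2$. Its tail costs $c_k=\tau\sum_{j>k}(\|y^j\|^2+|u^j|^2)$ satisfy $c_k\le\Gamma\|y^k\|^2$ by \eqref{eq:cost}. Hence $c_{k-1}\ge(1+\tau/\Gamma)c_k$, and the tail cost is at least halved every $\lceil\Gamma/\tau\rceil$ steps. The Cauchy--Schwarz inequality on blocks of this length gives $\tau\sum_k\|y^k\|\le\Gamma\|w\|_*$.

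For $|1-\tau s|\le1$, the transform $\hat y(s)$ therefore has norm at most $\Gamma\|w\|_*$. It solves $(s+A)\hat y+(1-\tau s)(g_\infty,\hat y)b=w$. Since $w$ is arbitrary, this finite-dimensional equation is uniquely solvable, and \eqref{eq:resolvent} follows.\qed

\begin{thebibliography}{99}\small

\bibitem{AV} A.~Alla and S.~Volkwein, Asymptotic stability of POD based model predictive control for a semilinear parabolic PDE. \emph{Adv. Comput. Math.} 41 (2015).

\bibitem{AG} N.~Altm\"uller and L.~Gr\"une, Distributed and boundary model predictive control for the heat equation. \emph{GAMM-Mitt.} 35 (2012).

\bibitem{AKV} B.~Azmi, M.~Kartmann and S.~Volkwein, Stabilization of parabolic time-varying PDEs using certified reduced-order receding horizon control. arXiv:2508.16801.

\bibitem{ARV} B.~Azmi, J.~Rohleff and S.~Volkwein, Finite-dimensional RHC control of linear time-varying parabolic PDEs: stability analysis and model-order reduction. arXiv:2401.09111.

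\bibitem{BO} I.~Babu\v{s}ka and J.~E.~Osborn, Can a finite element method perform arbitrarily badly? \emph{Math. Comp.} 69 (2000).

\bibitem{BC} M.~Bachmayr and A.~Cohen, Kolmogorov widths and low-rank approximations of parametric elliptic PDEs. \emph{Math. Comp.} 86 (2017).

\bibitem{Ba} M.~J.~Balas, Feedback control of flexible systems. \emph{IEEE Trans. Automat. Control} 23 (1978).

\bibitem{BK} H.~T.~Banks and K.~Kunisch, The linear regulator problem for parabolic systems. \emph{SIAM J. Control Optim.} 22 (1984).

\bibitem{DG} S.~Dietze and M.~A.~Grepl, Reduced order model predictive control for parametrized parabolic partial differential equations. arXiv:2111.00597.

\bibitem{DVW} V.~Duch\^ene, I.~Vuki\'cevi\'c and M.~I.~Weinstein, Scattering and localization properties of highly oscillatory potentials. \emph{Comm. Pure Appl. Math.} 67 (2014).

\bibitem{EPR} J.~L.~Eftang, A.~T.~Patera and E.~M.~R{\o}nquist, An ``$hp$'' certified reduced basis method for parametrized elliptic partial differential equations. \emph{SIAM J. Sci. Comput.} 32 (2010).

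\bibitem{FR} H.~O.~Fattorini and D.~L.~Russell, Exact controllability theorems for linear parabolic equations in one space dimension. \emph{Arch. Rational Mech. Anal.} 43 (1971).

\bibitem{GP} L.~Gr\"une and J.~Pannek, \emph{Nonlinear Model Predictive Control}. Springer (2011).

\bibitem{KK} I.~Karafyllis and M.~Krstic, Small-gain-based boundary feedback design for global exponential stabilization of 1-D semilinear parabolic PDEs. arXiv:1809.04039.

\bibitem{KLM} H.~Kleikamp, M.~Lazar and J.~R.~Mu\~noz, Overcoming slow Kolmogorov width decay in parametric optimal control via neural network surrogates. arXiv:2607.13226.

\bibitem{KBS} M.~Krstic, L.~Bhan and Y.~Shi, Neural operators of backstepping controller and observer gain functions for reaction-diffusion PDEs. \emph{Automatica} 164 (2024).

\bibitem{LT} I.~Lasiecka and R.~Triggiani, \emph{Control Theory for Partial Differential Equations: Continuous and Approximation Theories I}. Cambridge University Press (2000).

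\bibitem{Li} A.~Linnemann, Existence of controllers stabilizing the reduced-order model and not the plant. \emph{Automatica} 24 (1988).

\bibitem{RAH} Y.~Ran-Milo, A.~Assos and E.~Hazan, A memory efficient unified algorithm for online learning of linear dynamical systems. arXiv:2607.02050.

\bibitem{TWW} J.~F.~Traub, G.~W.~Wasilkowski and H.~Wo\'zniakowski, \emph{Information-Based Complexity}. Academic Press (1988).

\bibitem{Tr} R.~Triggiani, Boundary feedback stabilizability of parabolic equations. \emph{Appl. Math. Optim.} 6 (1980).

\bibitem{TZMMP} A.~Tsiamis, I.~Ziemann, M.~Morari, N.~Matni and G.~J.~Pappas, Learning to control linear systems can be hard. \emph{Proc. Conference on Learning Theory} (2022).

\bibitem{UG} B.~Unger and S.~Gugercin, Kolmogorov $n$-widths for linear dynamical systems. arXiv:1806.09880.

\bibitem{Xi} S.~Xiang, Quantitative rapid and finite time stabilization of the heat equation. arXiv:2010.04696.

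\bibitem{XXZ} S.~Xiang, Y.~Xiao and C.~Zhang, Quantitative rapid stabilization for parabolic equations via the linear quadratic theory. arXiv:2606.09063.

\end{thebibliography}

\end{document}
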